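# Model selection with covariables missing at random when the working models have arbitrary covariable effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study model selection for the conditional density of a continuous response $Y$ given $(X,Z)$ when $X$ is missing at random. An existing robust criterion requires the selection probability to be a function of $J$ fitted working models, which must therefore capture the effect of $Z$. We remove this requirement for logistic working models that are linear in $Y$, with slopes in a known compact subset of $(0,\infty)$. Their covariable effects may be arbitrary bounded measurable functions. The function combining them may be unknown and may vary arbitrarily with $Z$, provided it is uniformly analytic and positive near the limit $Y=\infty$. Neither the dimension of $Z$ nor the law of $X$ given $Z$ is restricted.

Suppose that one of finitely many regular parametric candidates is correct and that they satisfy a tail condition, which holds for normal, gamma and several other regressions whose conditional parameters lie in compact sets. If $J=1$, or if the working models combine additively, we obtain consistent selection and the estimation rate $n^{-1/2+o(1)}$. For normal regression with error standard deviation $\sigma$ and logistic selection with known slope $\gamma$, the minimax rate is
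$$n^{-1/2}\exp\{(1+o(1))(\log\log n)^2/(\gamma\sigma)^2\}.$$
For normal regression with $\sigma\le1$ and general combinations of $J\ge2$ working models with slopes in $[1,2]$, minus the logarithm of the minimax rate has exact order $\{\sigma(\log n)^{3/2}\}^{J/(2J-1)}$.

**Keywords** Model selection · Missing at random · Working model · Curse of dimension · Infinite-order kernel · Minimax rate

## 1 Introduction

A regression model often has to be chosen from data in which some covariables are recorded for only part of the sample. Let $Y$ be a scalar response, $Z$ a vector that is always observed, and $X$ a vector that is observed with probability $\pi(Y,Z)$. When $\pi$ depends on $Y$, the complete cases give a distorted picture of the conditional density $f(y|x,z)$. A selection criterion must correct this distortion, and the question is how much has to be known about $\pi$ to do so.

The available criteria can be grouped by what they ask the analyst to specify. Bayesian and EM-based criteria use a model for the missing covariables (Celeux et al., 2006; Claeskens and Consentino, 2008; Ibrahim et al., 2008). The weighted criterion of Hens et al. (2006) and the bias-corrected criterion of Wei et al. (2021) use a consistent estimate of $\pi$. Liang et al. (2021) ask for less. Following the multiple robustness of Han and Wang (2013) and its extension by Wang et al. (2021), they fit $J$ parametric working models and assume only that $\pi$ is a smooth function of their limits. They obtain consistent selection and root-$n$ estimation.

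Even this assumption requires the working models to carry the whole effect of $Z$. It generally fails in the simple situation
$$\operatorname{logit}\pi(y,z)=\gamma y+b(z),\qquad b\ \text{unknown}. \tag{1}$$
Estimating $b$ nonparametrically brings back the curse of dimension. Higher-order methods weaken the requirements on such a first step, but they still need smoothness or a convergence rate for it (Robins et al., 2008; Mackey et al., 2018; Bonhomme et al., 2024). For the mean of a missing response, Robins and Ritov (1997) showed that uniform consistency is impossible without assumptions of this kind.

This paper shows that missing covariables are different: the effect of $Z$ on selection need not be modelled, smooth or estimable. The reason is that, in the upper tail of $Y$, an analytic function of logistic working models is a series of decaying exponentials in $y$. The covariables affect the coefficients of this series but not its exponents. We construct kernels in $y$ that nearly annihilate every term of the series while still detecting the difference between two candidate densities. For candidates with regular upper tails, one of which is correct, this gives the following results.

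1. For one working model, or an additive combination of any fixed number of them, parametric candidates are estimated at the rate $n^{-1/2+o(1)}$. This holds uniformly over bounded covariable effects and over all covariable distributions (Theorem 1).
2. The associated criterion is then consistent for every vanishing penalty $\lambda_n\ge n^{-1+\varepsilon}$. This includes the whole range allowed by Liang et al. (2021) (Theorem 3).
3. For normal regression under (1) with known $\gamma$, the loss relative to $n^{-1/2}$ is determined together with the constant in its exponent (Theorem 4).
4. For normal regression, the price of non-additive combinations is determined for every $J$, up to constants in the exponent. The minimax rate is polynomial for $J=2$ and slower than every polynomial for $J\ge3$ (Theorems 2 and 4).

Several ingredients have precedents. Using a tail to remove selection is the identification at infinity of Chamberlain (1986) and D'Haultfœuille and Maurel (2013). For a normal observation revealed with an arbitrary probability bounded below, Ma et al. (2024) found a logarithmic minimax rate. Moment functions that remove an arbitrary individual effect, exactly or approximately, underlie functional differencing (Bonhomme, 2012; Dhaene and Weidner, 2023). Our first kernel is built from a function with vanishing moments of the kind introduced by Stieltjes (1894). Estimation by pairwise tests follows Birgé (1983) and Baraud et al. (2017). The lower bounds combine the fine-partition argument of Robins and Ritov (1997) with polynomial approximation, in the spirit of Lepski et al. (1999). To our knowledge, the rates and the criterion are new.

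Our conditions and those of Liang et al. (2021) are not nested. We need a continuous response that is unbounded above, logistic working models and analyticity in the tail. We do not obtain asymptotic normality. The results are theoretical, and no claim is made about computation or small samples.

Section 2 constructs the criterion, Sect. 3 states its properties and the lower bounds, and Sect. 4 gives examples. The proofs are in the Appendix.

## 2 Methodology

We observe independent copies $(Y_i,\delta_iX_i,Z_i,\delta_i)$, $1\le i\le n$. The covariables take values in arbitrary measurable spaces, and
$$P(\delta=1|Y,X,Z)=\pi(Y,Z).$$
Each model $M$ in a finite list $\mathcal M$ consists of conditional densities $g_M(y|x,z;\theta_M)$ and has dimension $d_M\ge1$. The list may depend on $n$. Write
$$H^2(q,\tilde q)=\int(\sqrt q-\sqrt{\tilde q})^2dy,\qquad \rho^2(g,\tilde g)=E\,H^2\{g(\cdot|X,Z),\tilde g(\cdot|X,Z)\}.$$

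Let $F(t)=1/(1+e^{-t})$. Let $\Gamma\subset(0,\infty)$ be a known compact set with minimum $\gamma_*$. We consider selection probabilities
$$\pi(y,z)=p\big[F\{\gamma_1y+b_1(z)\},\dots,F\{\gamma_Jy+b_J(z)\};z\big], \tag{2}$$
where $\gamma=(\gamma_1,\dots,\gamma_J)\in\Gamma^J$, the bounded functions $b_l$ and the function $p$ are all unknown.

Suppose that $p(\cdot;z)$ is holomorphic and uniformly bounded on a fixed complex neighbourhood of $(1,\dots,1)$, and that $p(1,\dots,1;z)$ is bounded away from zero. Then $\pi$ is a bounded holomorphic function of $(e^{-\gamma_1y},\dots,e^{-\gamma_Jy})$ on a fixed polydisc. Cauchy's inequalities give constants $y_0,B\ge1$ such that
$$\pi(y,z)=a_0(z)+\sum_{\nu\in\Lambda}a_\nu(z)e^{-\nu(y-y_0)}\quad(y\ge y_0),\qquad a_0(z)\ge\frac1B,\quad\sum_{\nu\in\Lambda}|a_\nu(z)|\le B. \tag{3}$$
Only (3) is used below, so $\pi$ is unrestricted for $y<y_0$. We distinguish three classes.

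- In $\mathcal P_J$, $\Lambda=\Lambda(\gamma)$ consists of the positive numbers $j_1\gamma_1+\dots+j_J\gamma_J$ with integers $j_l\ge0$. This class covers (2).
- In $\mathcal A_J$, $\Lambda=\Lambda(\gamma)$ consists of the numbers $j\gamma_l$ with $j\ge1$ and $l\le J$. This class covers (2) when $p$ is additive in its $J$ arguments. It includes (1) and mixtures of such models with weights depending on $z$. Note that $\mathcal A_1=\mathcal P_1$.
- In $\mathcal P_\infty$, $\Lambda$ is any countable subset of $[\gamma_*,\infty)$ and may depend on $z$. This class allows any number of working models, and slopes that depend on $z$.

We first compare two densities $q,\tilde q$ of $Y$, accompanied by slope vectors $\gamma,\tilde\gamma$. For an integer $R$ and a large $T$ specified below, put
$$\Delta=\log(q/\tilde q),\quad w=(\Delta',\dots,\Delta^{(R)}),\quad v=w(T),\quad D(t)=\Delta(T-t)-\Delta(T).$$
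For a kernel $\kappa$ supported in $[0,T-y_0]$, define
$$\psi_\kappa(y)=\kappa(T-y)\left\{\frac{q(T)\tilde q(T)}{q(y)\tilde q(y)}\right\}^{1/2}.$$
Then, for any bounded function $\pi(y)$,
$$\int\psi_\kappa\,\pi q\,dy=q(T)\int\kappa(t)\pi(T-t)e^{D(t)/2}dt. \tag{4}$$
Densities that are far apart are compared with the sign kernel
$$\kappa_0(t)=1_{[0,1]}(t)\int_0^1\operatorname{sign}\{D(t)-D(s)\}\,ds.$$
Close densities need a kernel that removes the series (3). We use two constructions.

**Construction A (for $\mathcal A_J$).** Let $m=\min(2J,|\Gamma|)$, where $|\Gamma|$ is the cardinality of $\Gamma$. Choose $\tau>2m/\gamma_*$ and $\beta\in(m/(\gamma_*\tau),1/2)$, and set
$$L=\tau\log\log n,\qquad T=L+\sqrt L.$$
Writing $\varpi=3.14\ldots$, define for $a\in\Gamma$ and $t\ge0$
$$h_a(t)=\frac{ae}{\varpi}\exp\{-(e^{at}-1)^\beta\cos\varpi\beta\}\,\sin\{(e^{at}-1)^\beta\sin\varpi\beta\}.$$
Let $h$ be the convolution of the $h_a$ over the distinct entries $a$ of $\gamma$ and $\tilde\gamma$. For $1\le r\le R$, let $\kappa_r=h*Q_r$. Here $Q_r$ is the polynomial of degree at most $R$, restricted to $[0,1]$, for which
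$$\int_0^\infty\kappa_r(t)\frac{(-t)^j}{j!}dt=1\{j=r\},\qquad0\le j\le R. \tag{5}$$
If $|v|\le1/T$, set $\psi=\psi_\kappa$ with $\kappa=1_{[0,L]}\sum_{r=1}^Rv_r\kappa_r$. Otherwise set $\psi=\psi_{\kappa_0}$.

**Construction B (for $\mathcal P_J$, $2\le J\le\infty$, and normal candidates).** Suppose that $\gamma_*\ge1$, which can be arranged by rescaling $Y$. Let $\sigma\in(0,1]$ be a lower bound for the candidate standard deviations. With $J/(2J-1)=1/2$ when $J=\infty$, put
$$K_n=\{\sigma(\log n)^{3/2}\}^{J/(2J-1)}. \tag{6}$$
Set $R=2$ and
$$T=\tfrac13\sigma\sqrt{\log n},\quad k=\lfloor\tfrac1{40}\log n\rfloor,\quad\chi=\frac T{3k},\quad K=\lfloor10^{-4}K_n\rfloor.$$
Let $\nu_1<\nu_2<\cdots$ enumerate $\Lambda(\gamma)\cup\Lambda(\tilde\gamma)$. If $J=\infty$, take every $\nu_i=1$ instead.

Let $\mathcal T_d$ be the Chebyshev polynomial of degree $d$, with largest zero $z_d$. For $0<a<1$ and $d=\lceil2/\sqrt a\rceil$, define
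$$N_a(s)=\frac{\mathcal T_d\{-1+(1+z_d)s/(1-a)\}}{\mathcal T_d\{-1+(1+z_d)/(1-a)\}},\qquad\Pi(s)=\prod_{i=1}^KN_{1-\exp(-\chi\nu_i)}(s)=\sum_jp_js^j.$$
Let $\mu$ be the signed measure with mass $p_j$ at $T/2+j\chi$. For $r=1,2$, let $\bar\kappa_r=\mu*\bar Q_r$. Here $\bar Q_r$ is the quadratic, restricted to $[0,1]$, for which $\int y^j\bar\kappa_r\,dy=1\{j=r\}$ for $j=0,1,2$. Writing $\Delta(y)=u_0+u_1y+u_2y^2$, set
$$\psi=\begin{cases}(u_1\bar\kappa_1+u_2\bar\kappa_2)/\sqrt{q\tilde q},&|v|\le(\log n)^{-14},\\ n^{1/8}\psi_{\kappa_0},&\text{otherwise}.\end{cases}$$

In both constructions, $\psi$ changes sign when $(q,\gamma)$ and $(\tilde q,\tilde\gamma)$ are interchanged. Neither construction uses $B$ or $y_0$.

We can now define the criterion. Let $\mathcal G_n$ be a finite set of candidate densities such that each candidate density is within Hellinger distance $1/n$ of some member, uniformly in $(x,z)$. Put
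$$V_n=\log(n|\mathcal G_n|).$$
Let $\Gamma_n\subset\Gamma$ be a $1/n$-net with $O(n)$ points, and let $\mathcal U_n=\mathcal G_n\times\Gamma_n^J$. The second factor is omitted if $J=\infty$.

For $\alpha=(g,\gamma)$ and $\tilde\alpha=(\tilde g,\tilde\gamma)$ in $\mathcal U_n$, let $\psi_i$ be the function $\psi$ formed from $q=g(\cdot|X_i,Z_i)$ and $\tilde q=\tilde g(\cdot|X_i,Z_i)$. Define
$$S_n(\alpha,\tilde\alpha)=\frac1n\sum_{i=1}^n\delta_i\psi_i(Y_i),\qquad\hat\alpha=(\hat g,\hat\gamma)\in\arg\max_{\alpha}\min_{\tilde\alpha}S_n(\alpha,\tilde\alpha).$$
The selected model $\hat M$ minimizes
$$\mathrm{IC}(M)=\inf_{\theta_M}\frac1n\sum_{i=1}^n\delta_iH^2\{\hat g(\cdot|X_i,Z_i),g_M(\cdot|X_i,Z_i;\theta_M)\}+\lambda_nd_M. \tag{7}$$
The procedure never estimates $b_l$, $p$ or the covariable distribution.

## 3 Theoretical properties

Let $\mathcal Q$ be a fixed family containing all the densities $g_M(\cdot|x,z;\theta_M)$. We use the following conditions.

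- (C.1) Some candidate model is correct, that is, it contains $f$.
- (C.2) On $[y_0,\infty)$, every $q\in\mathcal Q$ is nonincreasing and has $R+1$ continuous derivatives, and $q_*(y):=\inf_{q\in\mathcal Q}q(y)>0$.
- (C.3) For all $q,\tilde q\in\mathcal Q$ and $y\ge y_0$,
$$|\Delta^{(R+1)}(y)|\le B|w(y)|/y,\qquad H(q,\tilde q)/B\le|w(y_0)|\le B.$$

**Remark** Condition (C.1) is also assumed by Liang et al. (2021). Conditions (C.2) and (C.3) concern the candidates alone and are verified for standard families in Sect. 4. Condition (C.3) says that a log density ratio is locally close to a polynomial in the tail, and that the shape of the tail determines the density.

Below, constants and the meaning of "large $n$" depend only on $B,y_0,R,J,\Gamma,\mathcal Q$ and the tuning constants. They do not depend on the coefficients in (3), or on the dimension or distribution of $(X,Z)$.

**Theorem 1** *Assume (C.1)–(C.3) and $\pi\in\mathcal A_J$, and use Construction A. There is a constant $C$ such that, for large $n$, with probability at least $1-1/n$,*
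$$\rho^2(f,\hat g)\le r_n^2:=\frac{(\log n)^C\,V_n}{n\,q_*(T)},\qquad\text{where }T=(\tau+o(1))\log\log n.$$

Up to logarithms, the effective sample size is $nq_*(T)$. Because $T$ has order only $\log\log n$, this is $n^{1-o(1)}$ even for normal tails.

**Theorem 2** *Assume (C.1) and $\pi\in\mathcal P_J$, with $2\le J\le\infty$ and $\gamma_*\ge1$. Suppose that $\mathcal Q$ consists of normal densities with means in $[-B,B]$ and standard deviations in $[\sigma,B]$, where $\sigma\le1$. Suppose also that $V_n\le n^{1/4}$, and use Construction B. For large $n$, with probability at least $1-1/n$,*
$$\rho^2(f,\hat g)\le r_n^2:=\exp(-10^{-4}K_n).$$

For model selection, assume that there is a unique correct model $M_{\rm opt}$ of smallest dimension.

**Theorem 3** *In the setting of Theorem 1 or Theorem 2, with the corresponding $r_n$, there is a constant $C_0$ with the following property. If $\lambda_n\ge C_0r_n^2$ and*
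$$\inf_{\theta_M}\rho^2\{f,g_M(\cdot;\theta_M)\}\ge C_0\lambda_nd_{M_{\rm opt}}\quad\text{for every incorrect }M,$$
*then $P(\hat M=M_{\rm opt})\ge1-2/n$ for large $n$.*

In particular, consider a fixed list whose incorrect models are at positive distance from $f$. Selection is then consistent whenever $\lambda_n\to0$ and $\lambda_n/r_n^2\to\infty$.

The proofs of Theorems 1–3 work separately at each $(x,z)$, which has two consequences. First, the coefficients in (3) may also depend on $x$, so missingness may depend on the missing covariable itself. Second, the conditions may hold only for $(x,z)$ in a known set $W$, as happens with unbounded covariables. The theorems then hold with $\delta$ replaced by $\delta1_W(X,Z)$ and with the factor $1_W(X,Z)$ inserted in the expectation defining $\rho^2$.

The lower bounds already hold in the model
$$Y=\theta X+\sigma\epsilon,\qquad X\in\{-1,1\},\quad Z\sim U[0,1],\quad|\theta|\le1. \tag{8}$$
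Here $\sigma$ is known, $\epsilon$ is standard normal and independent of $(X,Z)$, the law of $X$ given $Z$ is arbitrary, and $X$ is missing at random. Call two sequences of values of $\theta$ *indistinguishable* over a class of selection probabilities if, for every sequence of tests, the sum of the two maximal error probabilities is at least $1-o(1)$.

**Theorem 4** *Consider model (8).*

*(i) Fix $\gamma,\sigma>0$ and $\varepsilon\in(0,1)$. Over the selection probabilities $F\{\gamma y+b(z)\}$ with $|b|\le1/\log n$, the values $0$ and*
$$\theta_n=n^{-1/2}\exp\{(1-\varepsilon)(\log\log n)^2/(\gamma\sigma)^2\}$$
*are indistinguishable.*

*(ii) Let $2\le J\le\infty$, $\Gamma=[1,2]$, $B\ge4$ and $0<\sigma\le1$. There is a constant $C_J$, depending only on $J$, such that the values $\pm\exp(-C_JK_n)$ are indistinguishable over $\mathcal P_J$. This remains true under the restriction $1/4\le\pi\le3/4$.*

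Thus no criterion can choose reliably between candidates this close. Nor can any estimator of $\theta$ have error below half their distance with probability tending uniformly to one. In (ii) the least favourable slopes depend on $n$, so the statement concerns the worst case over slopes.

## 4 Examples

Take $\mathcal Q$ to be one of the following exponential families, with parameters in a compact subset of the parameter space. The candidate models may link these parameters to $(x,z)$ in any way.

| Family | Sufficient statistics | Identity for $\Delta$ |
|---|---|---|
| Normal | $y,\ y^2$ | $\Delta'''=0$ |
| Gamma | $y,\ \log y$ | $\Delta'''=-2\Delta''/y$ |
| Inverse Gaussian | $y,\ 1/y$ | $\Delta'''=-3\Delta''/y$ |
| Lognormal | $\log y,\ \log^2y$ | $\Delta'''=-3\Delta''/y-\Delta'/y^2$ |

Condition (C.2) holds for every large $y_0$. The last column gives the first part of (C.3) with $R=2$. The vector $w(y_0)$ is an invertible linear image of the difference of the natural parameters, and $H$ is bounded by a constant times that difference. This gives the second part.

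The Student location-scale family with known degrees of freedom, again with a compact parameter set, satisfies the conditions with $R=3$. There $\Delta'$ is a constant times $(G'\tilde G-G\tilde G')/(G\tilde G)$, where $G,\tilde G$ are positive monic quadratics. If $\tilde G-G=e_1y+e_0$, the numerator is $e_1y^2+2e_0y+O(|e_0|+|e_1|)$. Hence $|w(y_0)|\asymp|e_0|+|e_1|$, and the identity $(G\tilde G\Delta')'''=0$ gives the derivative bound.

For a fixed list of Lipschitz parametric models with compact parameter sets, $V_n=O(\log n)$. In the four non-normal families $q_*(T)\ge e^{-CT}$, so Theorem 1 gives $r_n\le n^{-1/2}(\log n)^C$. In the normal family with standard deviations at least $\sigma$, it gives
$$r_n\le n^{-1/2}\exp\left[\left\{\frac{\tau^2}{4\sigma^2}+o(1)\right\}(\log\log n)^2\right].$$
In all five families, Theorem 3 therefore allows every vanishing $\lambda_n\ge n^{-1+\varepsilon}$.

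When $\Gamma=\{\gamma\}$, any $\tau>2/\gamma$ is permitted, and the last bound matches Theorem 4(i). In model (8), $\rho$ is comparable to the distance between coefficients. Table 1 follows.

**Table 1** Minimax rates for $\theta$ in model (8). Below the first row, $\Gamma=[1,2]$, $\sigma\le1$ and $B\ge4$. The symbol $\Theta$ denotes order up to positive constants.

| Selection probability | Minimax rate |
|---|---|
| (1), known $\gamma>0$, $b$ bounded | $n^{-1/2}\exp\{(1+o(1))(\log\log n)^2/(\gamma\sigma)^2\}$ |
| $\mathcal A_J$, any fixed $J$ | $n^{-1/2}\exp\{\Theta((\log\log n)^2)\}$ |
| $\mathcal P_2$ | $n^{-\Theta(\sigma^{2/3})}$ |
| $\mathcal P_J$, $3\le J<\infty$ | $\exp\{-\Theta((\log n)^{3J/(4J-2)})\}$ |
| $\mathcal P_\infty$ | $\exp\{-\Theta((\log n)^{3/4})\}$ |

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. A *profile* for $\gamma$ is a function of $y\ge y_0$ of the form (3), with constant coefficients, $a_0\le1$ and $\Lambda=\Lambda(\gamma)$. For $\mathcal P_\infty$, any admissible $\Lambda$ is allowed.

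We use the following classical facts (see Borwein and Erdélyi, 1995). Let $Q$ be a polynomial of degree at most $k$ with $|Q|\le1$ on $[0,1]$. Markov's inequality gives $|Q'|\le2k^2$ on $[0,1]$. Bernstein's growth bound gives $|Q|\le6^k$ on the unit disc, so the absolute values of the coefficients of $Q$ sum to at most $(k+1)6^k$. Also,
$$\mathcal T_d(1+t)\ge1+d^2t\quad(t\ge0),\qquad\mathcal T_d\Big(\frac{1+a}{1-a}\Big)\ge\tfrac12e^{2d\sqrt a}\quad(0<a<1).$$

**Lemma 1** *Assume (C.1). Suppose there are numbers $A,U\ge1$ and $\xi\ge0$, and a function $s=s(q,\tilde q)\ge0$, such that for all $q,\tilde q,\gamma,\tilde\gamma$ and every profile $\pi$ for $\gamma$,*
$$|\psi|\le U,\quad\int\psi^2q\le U(s+\xi),\quad\int\psi\pi q\ge s-\xi,\quad H^2(q,\tilde q)\le As.$$
*Then $\rho^2(f,\hat g)\le CA(\xi+UV_n/n)$ with probability at least $1-1/n$.*

*Proof* Choose $\alpha_0=(g_0,\gamma^0)\in\mathcal U_n$, with $g_0$ within $1/n$ of $f$ and each slope within $1/n$ of the true one. Rounding the slopes changes an exponent $\nu$ to some $\nu^0$ with $|\nu-\nu^0|\le\min(\nu,\nu^0)/(n\gamma_*)$. Hence $|e^{-\nu t}-e^{-\nu^0t}|\le1/(n\gamma_*)$ for all $t\ge0$. On $[y_0,\infty)$, the true $\pi(\cdot,z)$ is therefore uniformly within $C/n$ of a profile for $\gamma^0$.

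Fix $\alpha=(g,\gamma)\in\mathcal U_n$. Let $W_i$ be a summand of $S_n(\alpha_0,\alpha)$, and put $\bar s(\alpha)=Es\{g_0(\cdot|X,Z),g(\cdot|X,Z)\}$. Condition on $(X,Z)$, and use $\int|f-g_0|\le2/n$ and $f\le2g_0+2(\sqrt f-\sqrt{g_0})^2$. This gives
$$EW_i\ge\bar s(\alpha)-\xi-CU/n,\qquad EW_i^2\le2U\{\bar s(\alpha)+\xi\}+2U^2/n^2.$$
Put $\eta=\xi+UV_n/n$. Since $\log(n|\mathcal U_n|)\le CV_n$, Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,
$$S_n(\alpha_0,\alpha)\ge\bar s(\alpha)/2-C\eta\quad\text{for all }\alpha.$$
On this event, the definition of $\hat\alpha$ gives $S_n(\hat\alpha,\alpha_0)\ge\min_\alpha S_n(\alpha_0,\alpha)\ge-C\eta$. By antisymmetry $S_n(\alpha_0,\hat\alpha)\le C\eta$, so $\bar s(\hat\alpha)\le4C\eta$. The result follows from $\rho^2(g_0,\hat g)\le A\bar s(\hat\alpha)$ and $\rho(f,g_0)\le1/n$. $\square$

**Lemma 2** *Assume (C.2) and (C.3), and fix $\varepsilon>0$. With $C$ depending on $\varepsilon$, for $0\le t\le T-y_0$,*
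$$|D(t)|\le C|v|te^{\varepsilon t},\qquad\Big|D(t)-\sum_{r=1}^Rv_r\frac{(-t)^r}{r!}\Big|\le\frac{C|v|e^{\varepsilon t}}T.$$
*Moreover, $H(q,\tilde q)\le Ce^{\varepsilon T}|v|$ and $|v|\le Ce^{\varepsilon T}$.*

*Proof* Use the norm $\|w\|=\max_r(\varepsilon/4)^{-r}|w_r|$. Since $w_r'=w_{r+1}$ for $r<R$, (C.3) gives $\|w'(y)\|\le(\varepsilon/4+C/y)\|w(y)\|$. For $y_1,y_2\ge y_0\ge1$, Gronwall's inequality yields
$$|w(y_2)|\le Ce^{\varepsilon|y_2-y_1|/4}(1+|y_2-y_1|)^C|w(y_1)|\le Ce^{\varepsilon|y_2-y_1|/2}|w(y_1)|.$$
This gives the first bound by integration, and the last two by (C.3). The second follows from Taylor's formula, (C.3) and the inequality $1/(T-t)\le(1+t)/T$. $\square$

By the monotonicity in (C.2), every kernel supported in $[0,T-y_0]$ satisfies
$$|\psi_\kappa|\le\sup|\kappa|,\qquad\int\psi_\kappa^2q\le q(T)\int\kappa^2. \tag{9}$$
Monotonicity also gives $q(T)\le1$ for $T\ge y_0+1$.

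**Lemma 3** *Assume (C.2) and (C.3). Let $\eta_n\in(0,1]$ satisfy $e^{-\gamma_*T}/\eta_n\to0$. If $|v|>\eta_n$, then for every profile $\pi$,*
$$\int\psi_{\kappa_0}\pi q\ge c\,q(T)\eta_n/(1+|v|).$$

*Proof* On $[0,1]$, the Taylor polynomial in Lemma 2 has oscillation at least $c|v|$ and derivative at most $C|v|$ in absolute value. It differs from $D$ by $O(|v|/T)$. Hence there are two subintervals of length $c$ on which the values of $D$ are separated by $c|v|$. So for each $t$, the set $\{s\in[0,1]:|D(s)-D(t)|\ge c|v|/2\}$ has measure at least $c$. Therefore
$$\int\kappa_0e^{D/2}=\frac12\int_0^1\!\!\int_0^1|e^{D(t)/2}-e^{D(s)/2}|\,ds\,dt\ge c\eta_n\int_0^1e^{D/2}.$$
On $[0,1]$ we have $|\kappa_0|\le1$ and $|\pi(T-t)-a_0|\le Ce^{-\gamma_*T}=o(\eta_n)$. Finally, $|D(t)|\le C|v|t$ gives $\int_0^1e^{D/2}\ge c/(1+|v|)$. Now apply (4). $\square$

**Lemma 4** *In Construction A, put $\omega=\beta\gamma_*/m$. The kernels $\kappa_1,\dots,\kappa_R$ are well defined and satisfy*
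$$|\kappa_r(t)|\le C\exp(-ce^{\omega t}),\qquad\sup_{\nu\in\Lambda(\gamma)\cup\{0\}}\Big|\int_0^L\kappa_r(t)e^{-\nu(L-t)}dt\Big|\le\frac1n.$$

*Proof* For an integer $j\ge0$, the function $G(\zeta)=\zeta^j\exp\{-(1-\zeta)^\beta\}$ is holomorphic off $[1,\infty)$. Since $\beta<1/2$, it decays faster than any power, uniformly in direction. Collapsing Cauchy's integral onto the cut gives
$$G(0)=\frac1\varpi\int_1^\infty\operatorname{Im}G(s+\mathrm i0)\frac{ds}s.$$
With $s=e^{at}$, this reads $\int_0^\infty h_a(t)e^{jat}dt=1\{j=0\}$. Laplace transforms multiply under convolution. Hence $\int h=1$, and $\int h(t)e^{\nu t}dt=0$ for $\nu\in\Lambda(\gamma)$.

We have $|h_a(t)|\le C\exp(-ce^{\beta\gamma_*t})$. If at most $m$ nonnegative numbers sum to $t$, one of them is at least $t/m$. Thus $|h(t)|\le C\exp(-ce^{\omega t})$.

The moments of $h*Q_r$ of orders $0,\dots,R$ are obtained from those of $Q_r$ by a triangular matrix with unit diagonal and bounded entries. So (5) has a unique solution, and it is uniformly bounded. This proves the first bound. It also shows that $\int_0^\infty\kappa_r(t)e^{\nu t}dt=0$ for $\nu\in\Lambda(\gamma)\cup\{0\}$.

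For the second bound, put $x=ce^{\omega L}$, with $c$ taken from the first bound. Since $\omega\tau>1$, we have $x/\log n\to\infty$. If $\nu\le\omega x/2$, the integral in question has absolute value
$$\Big|\int_0^\infty\kappa_r(L+t)e^{\nu t}dt\Big|\le C\int_0^\infty e^{-x(1+\omega t)+\nu t}dt\le Ce^{-x}.$$
If $\nu>\omega x/2$, split $[0,L]$ at $L-1$. This gives the bound $Ce^{-\nu}+C\exp(-xe^{-\omega})$. Both bounds are $o(1/n)$. $\square$

**Proof of Theorem 1** Let $\pi$ be a profile for $\gamma$. Suppose first that $|v|\le1/T$. With $\pi$ evaluated at $T-t$, the integral on the right of (4) equals
$$\int\kappa\pi+\frac{a_0}2\int\kappa D+\frac12\int\kappa(\pi-a_0)D+\int\kappa\pi\Big(e^{D/2}-1-\frac D2\Big)=:I_1+I_2+I_3+I_4.$$
Apply Lemma 2 with $\varepsilon=\omega/4$, and recall that $|\kappa(t)|\le C|v|\exp(-ce^{\omega t})$.

- Since $T-L\ge y_0$, the function $\pi(T-t)$ is a combination of the functions $e^{-\nu(L-t)}$, $\nu\in\Lambda(\gamma)\cup\{0\}$, with absolute coefficient sum at most $1+B$. Lemma 4 gives $|I_1|\le C|v|/n$.
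- By (5), Lemma 2 and $L\to\infty$, we have $I_2=a_0|v|^2\{1/2+o(1)\}$.
- Since $|\pi(T-t)-a_0|\le Be^{-\gamma_*(L-t)}$, we have $|I_3|\le C|v|^2e^{-\gamma_*L}$.
- The bracket in $I_4$ is at most $D^2e^{|D|/2}\le C|v|^2e^{\omega t}\exp(Ce^{\omega t/2})$. Hence $|I_4|\le C|v|^3$.

These estimates are uniform. With $s=q(T)|v|^2/(4B)$, they and (9) give
$$\int\psi\pi q\ge s-1/n,\qquad|\psi|\le C,\qquad\int\psi^2q\le Cs.$$
Lemma 2 also gives $H^2(q,\tilde q)\le(\log n)^C|v|^2$.

Suppose next that $|v|>1/T$. Lemma 2 gives $|v|\le(\log n)^C$. Lemma 3 with $\eta_n=1/T$ then yields $\int\psi\pi q\ge s:=q(T)(\log n)^{-C}$. Moreover, $|\psi|\le1$, $\int\psi^2q\le q(T)$ and $H^2\le2$.

The hypotheses of Lemma 1 thus hold with $\xi=1/n$, $U=(\log n)^C$ and $A=(\log n)^C/q_*(T)$. This proves the theorem. $\square$

**Proof of Theorem 2** *Step 1: the polynomial $\Pi$.* In the definition of $N_a$ we have $z_d\ge\max(0,1-2/d^2)$ and $a\ge4/d^2$. The argument of $\mathcal T_d$ in the denominator is therefore at least $z_d+a\ge1+2/d^2$, so the denominator is at least $3$. It follows that
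$$N_a(1)=1,\quad N_a(1-a)=0,\quad|N_a|\le1\text{ on }[0,1],\quad|N_a|\le\tfrac13\text{ on }[0,1-a].$$
Thus $\Pi(1)=1$ and $|\Pi|\le1$ on $[0,1]$. Every exponent $\nu$ of a profile for $\gamma$ either is one of $\nu_1,\dots,\nu_K$ or is at least as large as all of them. In both cases
$$|\Pi(e^{-\chi\nu})|\le3^{-K}. \tag{10}$$

For finite $J$ and $t\ge1$, at most $2(2t)^J$ of the $\nu_i$ lie in $[1,t]$. Hence $\nu_i\ge i^{1/J}/4$, which also holds for $J=\infty$. Since $\deg N_a\le3/\sqrt a$ and $1-e^{-t}\ge\min(1,t)/2$,
$$\deg\Pi\le5\sum_{i\le K}\{1+(\chi\nu_i)^{-1/2}\}\le5K+15\chi^{-1/2}K^{1-1/(2J)}.$$
Here $K\le10^{-4}\log n$, $\chi^{-1/2}\le\frac12\sigma^{-1/2}(\log n)^{1/4}$ and $K^{1-1/(2J)}\le10^{-3}\sigma^{1/2}(\log n)^{3/4}$. Therefore $\deg\Pi\le0.008\log n\le k$. In particular, $\mu$ is supported in $[T/2,5T/6]$ and has total variation at most $(k+1)6^k$.

*Step 2: the kernels.* Put $\Omega=(\log n)^2$. For $\nu\ge0$ and $j\ge0$, Markov's inequality gives
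$$\Big|\int(y-T/2)^je^{-\nu y}d\mu\Big|=e^{-\nu T/2}\chi^j\Big|\Big(s\frac d{ds}\Big)^j\Pi(s)\Big|_{s=e^{-\chi\nu}}\le e^{-\nu T/2}(2k^2\chi)^j.$$
Note that $2k^2\chi+T/2+1\le\Omega$. Thus $\mu$ has total mass one and first moment at most $\Omega$ in absolute value. The triangular equations defining $\bar Q_r$ force $\int\bar Q_r=0$ and then give $\sup|\bar Q_r|\le C\Omega$. Consequently $\sup|\bar\kappa_r|\le n^{1/16}$, and the binomial theorem gives
$$\Big|\int y^je^{-\nu y}\bar\kappa_r\,dy\Big|\le C\Omega^{j+1}e^{-\nu T/2}\qquad(j\ge0,\ \nu\ge0). \tag{11}$$
When $j=0$ and $\nu$ is an exponent of a profile for $\gamma$, (10) improves (11) by the factor $3^{-K}$.

*Step 3: close densities.* Suppose $|v|\le\Omega^{-7}$, and write $u=(u_1,u_2)$. Since $v=(u_1+2Tu_2,2u_2)$, we have $|u|\le\Omega^{-6}$. On the compact normal family, $|u_0|+H(q,\tilde q)\le C|u|$. Put $\bar\kappa=u_1\bar\kappa_1+u_2\bar\kappa_2$ and $G(y)=\exp\{(u_1y+u_2y^2)/2\}$. Then
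$$\int\psi\pi q=e^{u_0/2}\int\bar\kappa\,\pi G.$$
Write $G(y)=1+(u_1y+u_2y^2)/2+\sum_jG_jy^j$. The exponential series gives $\sum_j|G_j|\Omega^j\le|u|^2\Omega^4$. By the moment conditions and (11),
$$\int\bar\kappa G=|u|^2/2+O(|u|^3\Omega^5)=|u|^2\{1/2+o(1)\}.$$
For each exponent $\nu$ of the profile, Step 2 gives
$$\Big|\int\bar\kappa(y)G(y)e^{-\nu(y-y_0)}dy\Big|\le Ce^{-(T/2-y_0)}\big(\Omega|u|3^{-K}+\Omega^3|u|^2\big).$$
Since $\Omega^3e^{-T/2}\to0$, summing (3) yields
$$\int\psi\pi q\ge|u|^2/(4B)-9^{-K}.$$
Also $q_*(T)\ge n^{-1/18-o(1)}\ge n^{-1/16}$, so $|\psi|\le n^{1/8}$.

*Step 4: distant densities.* The normal family satisfies (C.2) and (C.3), possibly with larger constants, and $|v|\le CT$. If $|v|>\Omega^{-7}$, Lemma 3 gives
$$\int\psi\pi q\ge c\,n^{1/8}n^{-1/16}\Omega^{-7}/T\ge1.$$
Again $|\psi|\le n^{1/8}$.

Lemma 1 now applies with $s=cH^2(q,\tilde q)$, $A=1/c$, $U=\sqrt n$ and $\xi=9^{-K}+n^{-1/4}$. It gives $\rho^2(f,\hat g)\le C(9^{-K}+n^{-1/4})$. This is at most $\exp(-10^{-4}K_n)$ for large $n$, because $K_n\to\infty$ and $K_n\le\log n$. $\square$

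**Proof of Theorem 3** Let $\rho_n^2(g,\tilde g)=n^{-1}\sum_i\delta_iH^2\{g(\cdot|X_i,Z_i),\tilde g(\cdot|X_i,Z_i)\}$. Then $\rho_n$ is a pseudometric. By (3), $\pi\ge1/(2B)$ beyond a fixed point, so (C.2) gives $P(\delta=1|X,Z)\ge c$.

The summands of $\rho_n^2(f,g)$ lie in $[0,2]$, so their variance is at most twice their mean. Apply Bernstein's inequality over $\mathcal G_n$ and then use the net property. With probability at least $1-1/n$, every candidate density $g$ satisfies
$$c\rho^2(f,g)-CV_n/n\le\rho_n^2(f,g)\le C\rho^2(f,g)+CV_n/n.$$
Intersect this event with that of Theorem 1 or 2. Since $V_n/n\le r_n^2$, we obtain $\rho_n^2(f,\hat g)\le Cr_n^2$. Hence
$$\mathrm{IC}(M_{\rm opt})\le Cr_n^2+\lambda_nd_{M_{\rm opt}}<\lambda_n(d_{M_{\rm opt}}+1)$$
if $C_0$ is large. This excludes all models of larger dimension.

Every remaining $M\ne M_{\rm opt}$ is incorrect. Its densities $g$ satisfy
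$$\rho_n^2(\hat g,g)\ge\tfrac12\rho_n^2(f,g)-\rho_n^2(f,\hat g)\ge cC_0\lambda_nd_{M_{\rm opt}}-Cr_n^2.$$
The right side exceeds $\lambda_n(d_{M_{\rm opt}}+1)$ if $C_0$ is large. $\square$

The lower bounds use the following form of the argument of Robins and Ritov (1997). Let $(X,I)$ take finitely many values, and let $\pi_i(y)\in[0,1]$ be given functions. Let $\bar P$ be the law of $(Y,\delta X,Z,\delta)$ when $Z$ is uniform on $[0,1]$ and independent of everything else, $Y|X,I\sim N(\theta X,\sigma^2)$, and $P(\delta=1|Y,X,I)=\pi_I(Y)$.

**Lemma 5** *The product law $\bar P^n$ is a total variation limit of mixtures of laws $P^n$, where each $P$ satisfies (8) with the same $\theta$ and each $\pi(\cdot,z)$ is one of the $\pi_i$.*

*Proof* Divide $[0,1]$ into $N$ equal cells, and attach to each cell an independent copy $(x,i)$ of $(X,I)$. For $z$ in that cell, set $X=x$ and $\pi(y,z)=\pi_i(y)$. Each realization defines a law $P$ of the required kind, since selection depends only on $(Y,Z)$. Given values $Z_1,\dots,Z_n$ in distinct cells, the mixture and $\bar P^n$ have the same conditional law. Their total variation distance is thus at most $n^2/N$. $\square$

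It therefore suffices to construct, for the two values of $\theta$, laws $\bar P$ whose squared Hellinger distance is $o(1/n)$. Let $\phi$ denote the $N(0,\sigma^2)$ density.

**Proof of Theorem 4(i)** Put $k=\lfloor\log n/(40\log\log n)\rfloor$, $a=(\log k)^6/k^2$ and $u=F(\gamma y)$.

*Step 1: approximating $y$ by a polynomial in $u$.* Define
$$G(t)=\frac{\mathcal T_k\{(1+a-2t)/(1-a)\}}{\mathcal T_k\{(1+a)/(1-a)\}},\qquad Q_0(u)=-\int_u^1\frac{1-G(t)}t\,dt.$$
We have $G(0)=1$, $|G|\le1$ on $[0,1]$, and $|G|\le2e^{-2(\log k)^3}$ on $[a,1]$. Thus $Q(u)=Q_0(u)-Q_0(1-u)=\sum_jp_ju^j$ is a polynomial of degree at most $k$, and $\sum_j|p_j|\le C^k$. Since $Q_0(u)-\log u=\int_u^1G(t)\,dt/t$,
$$|Q(u)-\gamma y|\le(|\gamma y|+2)\big[2e^{-2(\log k)^3}+1\{|\gamma y|>\log(1/a-1)\}\big].$$
Now $\log(1/a-1)=(2+o(1))\log\log n$. The normal tail bound gives
$$\int\{Q(u)-\gamma y\}^2\phi(y)\,dy\le\exp\{-(2+o(1))(\log\log n)^2/(\gamma\sigma)^2\}. \tag{12}$$

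*Step 2: representing the polynomial by logistic curves.* Let $t_i=i/k^3$ for $0\le i\le2k$. Choose $c_i$ so that $\sum_ic_i(-t_i)^j=p_j$ for $0\le j\le2k$. Then $c_i=\sum_j\ell_{ij}(-k^3)^jp_j$, where $\sum_j\ell_{ij}t^j$ is the $i$th Lagrange polynomial for the nodes $0,\dots,2k$. Its product formula gives $\sum_j|\ell_{ij}|\le(2k+1)\binom{2k}i$. As $p_j=0$ for $j>k$,
$$\sum_i|c_i|\le C^kk^{3k}\le n^{1/8}.$$
Put $\tilde Q(u)=\sum_ic_i/(1+t_iu)$. Expanding each fraction to order $2k$ gives
$$\sup_{0\le u\le1}|\tilde Q(u)-Q(u)|\le\sum_i|c_i|t_i^{2k+1}\le(C/k)^k. \tag{13}$$

*Step 3: the two laws.* Let $b_i=\log(1+t_i)$, so that $0\le b_i\le1/\log n$. Let
$$\pi_i(y)=F(\gamma y+b_i)=\frac{u(1+t_i)}{1+t_iu}.$$
Put $w_i=n^{-1/4}$ for $i\ge1$ and $w_0=1-2kn^{-1/4}$. Then $S=\sum_iw_i\pi_i$ satisfies $u\le S\le u(1+n^{-1/4})$.

Under $\theta=\theta_n$, let $P(X=x,I=i)=w_i/2$. Under $\theta=0$, let
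$$P(X=x,I=i)=\frac12\Big\{w_i+\frac{x\theta_nc_i}{\gamma\sigma^2(1+t_i)}\Big\}.$$
These numbers sum to one. They are at least $w_i/4$, because $\theta_nn^{1/8}=o(n^{-1/4})$.

Under $\theta=0$ and $\theta=\theta_n$, respectively, the densities of a complete case $(y,x)$ are
$$\frac\phi2\Big\{S+\frac{x\theta_nu\tilde Q(u)}{\gamma\sigma^2}\Big\}\ge\frac{\phi S}4\qquad\text{and}\qquad\frac{\phi S}2\Big\{1+\frac{x\theta_ny}{\sigma^2}+O(\theta_n^2e^{|y|})\Big\}.$$
The densities of an incomplete case are $\phi(1-S)$ and $\phi(1-S)\{1+O(\theta_n^2e^{|y|})\}$. The squared Hellinger distance is bounded by the chi-squared divergence, which is at most
$$C\theta_n^2\Big[\int\{\tilde Q(u)-\gamma y\}^2\phi\,dy+n^{-1/2}\Big]+C\theta_n^4.$$
By (12), (13) and the definition of $\theta_n$, this is $o(1/n)$. $\square$

**Proof of Theorem 4(ii)** Write $\theta_n=\exp(-C_JK_n)$. If $J=2$ and $\sigma>1/100$, a large $C_J$ makes $\theta_n\le1/n$, and the result follows by taking $\pi\equiv1/2$. So assume $\sigma\le1/100$ when $J=2$. Put $k=\lceil2\log n\rceil$ and $T=2\sigma\sqrt{\log n}$.

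*Step 1: a set of available exponents.* For finite $J$, let
$$N=\lceil(16kT)^{1/(2J-1)}\rceil,\qquad K=N^J,\qquad J'=J.$$
For $J=\infty$, let $N=J'=1$ and $K=\lceil(16kT)^{1/2}\rceil$. In both cases $K^2/N\ge16kT$, and $K\asymp K_n$ with constants depending only on $J$. Define
$$e_i=\max(i,i^2/K),\qquad\nu_i=N(J'+\lfloor e_i\rfloor/K),\qquad1\le i\le k.$$
These exponents are distinct and at least one, so they are allowed in $\mathcal P_\infty$.

For finite $J$, take $\gamma_1=1$ and $\gamma_l=1+N^{1-l}$ for $2\le l\le J$. Expansion in base $N$ gives $\nu_i=j+\sum_{l\ge2}j_lN^{1-l}$, with integers $j\ge JN$ and $0\le j_l<N$. Hence
$$\nu_i=\Big(j-\sum_{l\ge2}j_l\Big)\gamma_1+\sum_{l\ge2}j_l\gamma_l\in\Lambda(\gamma).$$

We also have
$$\nu_k+1\le N(J'+2)+Nk^2/K^2\le k/(8T). \tag{14}$$
Indeed, the second summand is at most $k/(16T)$ by the choice of $K$. For the first summand, note that $k/T\sim\sqrt{\log n}/\sigma$. If $J\ge3$, then $N=o(\sqrt{\log n})$. If $J=2$, then $N\sim4\sigma^{1/3}\sqrt{\log n}$ and $256\sigma^{4/3}<1$. In either case the first summand is also at most $k/(16T)$.

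*Step 2: stable extrapolation.* Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $\nu_0=0,\nu_1,\dots,\nu_k$. We claim that
$$\sum_{i=1}^k|\ell_i(\zeta)|\le|\zeta|e^{CK}\qquad(-1\le\zeta\le1), \tag{15}$$
with $C$ depending only on $J$. Put $s_j=j^2/K$. Since $(\nu_j+1)K/N\le(J'+2)K+s_j$, we have
$$|\ell_i(\zeta)|\le|\zeta|\prod_{\substack{1\le j\le k\\ j\ne i}}\Big\{1+\frac{(J'+2)K^2}{j^2}\Big\}\cdot\frac{j^2}{|j^2-i^2|}\cdot\frac{|s_j-s_i|}{|e_j-e_i|}\cdot\frac{|e_j-e_i|}{|\lfloor e_j\rfloor-\lfloor e_i\rfloor|}.$$
We bound the products of the four factors separately.

- The first is at most $e^{CK}$, by the product formula for $\sinh$.
- The second equals $2(k!)^2/\{(k-i)!(k+i)!\}$, which is at most $2$.
- In the third, every factor is at most $2$, because each increment of $(s_j)$ is at most twice the corresponding increment of $(e_j)$. For $j>2K$, the factor is $1$ if $i\ge K$, and at most $(1-K^2/j^2)^{-1}$ if $i<K$. The product is thus at most $e^{CK}$.
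- In the fourth, $|\lfloor e_j\rfloor-\lfloor e_i\rfloor|\ge|j-i|$. The product is thus at most $\prod_{j\ne i}(1+1/|j-i|)\le k^2$.

Since $\log k=o(K)$, (15) follows.

Now let $|\zeta|T\le1/2$ and $0\le t\le T$. Apply the Lagrange remainder formula to $\nu\mapsto e^{-\nu t}$. By (14),
$$\Big|e^{-\zeta t}-\sum_{i=0}^k\ell_i(\zeta)e^{-\nu_it}\Big|\le|\zeta|Te^{|\zeta|T}\frac{\{(\nu_k+1)T\}^k}{k!}\le(e/8)^k\le n^{-2}. \tag{16}$$

*Step 3: the two laws.* Let $X$ be uniform on $\{-1,1\}$ and let $I=X$. For $\theta=\pm\theta_n$, put $\zeta=\theta x/\sigma^2$ and
$$\pi_x^*(y)=\frac{\phi(y)}{2\phi(y-\theta x)}=\frac12\exp\Big(-\zeta y+\frac{\theta^2}{2\sigma^2}\Big).$$
For $y<y_0$, let $\pi_x(y)$ be $\pi_x^*(y)$ truncated to $[1/4,3/4]$. For $y\ge y_0$, let
$$\pi_x(y)=\pi_x^*(y_0)\sum_{i=0}^k\ell_i(\zeta)e^{-\nu_i(y-y_0)}.$$
Choose $C_J$ so large that the right side of (15) tends to zero. Since $\sum_{i=0}^k\ell_i=1$, we then have $1/4\le\pi_x\le3/4$, and $\pi_x$ satisfies (3) with $B=4$ and the exponents of Step 1.

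By (16), $|\pi_x-\pi_x^*|\le n^{-2}$ on $[-T,T]$. The normal laws involved put mass $O(n^{-2})$ outside this interval. Under either sign of $\theta$, the complete-case density $\frac12\phi(y-\theta x)\pi_x(y)$ is therefore within $O(n^{-2})$ of $\phi(y)/4$ in $L^1$.

The marginal density of $Y$ is the same for both signs. Hence the incomplete-case densities also differ by $O(n^{-2})$ in $L^1$. The two laws $\bar P$ thus have squared Hellinger distance $O(n^{-2})$, and Lemma 5 completes the proof. $\square$
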